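# The Price of the Horizon in Treatment Assignment on Networked Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner uses an individually randomized pilot of $n$ units to allocate vaccines on a contact network, aiming to prevent infections within $\kappa$ periods. For an SIR model of this problem, Ananth (2021) bounds uniform regret by a constant times $n^{-1/2}$ and leaves the lower bound open. I determine how the best constant grows with $\kappa$ when the pilot consists of copies of the target network. With continuous, locally dependent covariates, it is $\exp(\Theta(\kappa^d))$ on latent lattices of dimension $d\ge2$ with a large enough linking radius. On general networks of degree at most $\kappa$, it is $\exp(2^{\kappa+O(\log\kappa)})$. With finitely many covariate values and recorded infection dates, its growth on lattices is at most exponential. I identify the base in the limit of weak individual contacts and high latent dimension: under a fair coin, the squared constant grows by a factor of $3/2$ per period. In the same setting, with independent covariates and susceptibility bounded away from one, I find the rate exponent at an infinite horizon. It falls below $1/2$ once the pilot's vaccination coverage crosses an explicit threshold.

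## 1 Introduction

The vaccine deployed against Ebola in the Democratic Republic of Congo in 2018 had been evaluated three years earlier in Guinea (Henao-Restrepo et al. (2017)). Carrying evidence from a trial to a campaign raises a difficulty peculiar to contagion. The trial's own vaccines interrupt chains of transmission. It may therefore say little about units that the disease will reach when vaccines are scarce, and the longer the planner's horizon, the more such units matter.

Ananth (2021) studies this decision in an SIR model where a unit's risk is proportional to its share of infected neighbors. His Theorem 2 bounds the regret of empirical welfare maximization (EWM) by a multiple of $\bar\gamma^{-1}\sqrt{v/n}$. Here $v$ is a VC dimension and $\bar\gamma$ measures overlap on entire neighborhoods. Under individual randomization on a $d$-dimensional lattice, a treatment pattern on such a neighborhood can have probability $\exp(-\Theta(\kappa^d))$. One might expect this factor to be wasteful, since a chain of infection involves only $\kappa$ transmissions. This paper asks how far it can be reduced, for pilots made of copies of the target network.

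The first contribution is to show that a power of this factor is necessary. Suppose covariates are continuous and may be dependent within neighborhoods. On lattices with $d\ge2$ and a large enough linking radius, every statistical treatment rule has worst-case regret at least $\exp(c\kappa^d)\sqrt{v/n}$ for large $n$. This holds with a single vaccine, and even if infection dates are recorded. Without the lattice, the constant can be $\exp(c2^\kappa)$. A modified EWM rule matches the first bound up to the constant in the exponent, and shows that the base 2 in the second is exact on networks of degree at most $\kappa$.

The second contribution is to show what is gained with finitely many covariate values and recorded dates. Let $\pi$ be the pilot's coverage and $\bar p$ the largest susceptibility. On lattices, the squared constant grows per period by the factor $\max\{1,\Lambda\}$, where

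$$\Lambda=\frac{\bar p}{2}\Big(\bar p+\frac1{1-\pi}\Big).$$

With an infinite horizon, independent covariates and $\bar p<1$, the worst-case rate exponent is $\min\{1/2,a_*\}$, where

$$a_*=\frac{\operatorname{arccosh}(1/\bar p)}{\operatorname{arccosh}\big(1/((1-\pi)\bar p)\big)}.$$

Both values are exact in a limit. The upper bounds approach them as the transmission probability per contact becomes small, and the lower bounds approach them as the latent dimension grows.

Section 2 reviews related work. Section 3 sets up the problem and section 4 defines two EWM rules. Section 5 states the results, section 6 illustrates them, and section 7 concludes. Proofs are collected in the appendix.

## 2 Literature Review

Three literatures bear on this paper.

The first concerns statistical treatment rules (Manski (2004); Kitagawa, Tetenov (2018)), extended to networks by Viviano (2025) and Ananth (2021). The latter is the closest work, and describes an SIR lower bound as research in progress. Its revision, Ananth (2026), proves a lower bound from an empty-network submodel and notes that this does not establish sharpness of the network terms. Kitagawa, Wang (2023) allocate vaccines in a two-period SIR model using external estimates. The lower bounds here come from transmission over many periods.

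The second concerns the limits of experiments under interference. Faridani, Niehaus (2022) derive rates under spatially decaying spillovers. Kandiros, Harshaw, Sävje (2026) and Karwa, Airoldi (2026) develop minimax theory for exposure models. Nature may choose potential outcomes quite freely in those papers, whereas here it must generate them through an epidemic. That vaccination protects a trial's controls is well known (Halloran, Longini, Struchiner (2010)). Exponential dependence on the horizon is familiar in off-policy evaluation (Liu, Li, Tang, Zhou (2018)).

The third concerns cascades on networks (Kempe, Kleinberg, Tardos (2003)). Guarantees for learning from logged cascades, such as Liu et al. (2025), assume that the data cover the relevant parts of the network. Lemmas 1 and 2 derive such a coverage property from the fact that contacts are undirected.

Several tools are borrowed. The weights in (1) are those of Cortez-Rodriguez, Eichhorn, Yu (2023) for low-order interactions. The prior on irregular functions of a continuous covariate follows Robins, Ritov (1997). Lemma 1 uses the inequality of Harris (1960) and loop erasure (Lawler (1980)). Lemma 2 is in the spirit of Agmon (1982), Carne (1985) and Varopoulos (1985). Lemma 4 is Assouad's standard argument, and (7) is a version of the simulation lemma of Kearns, Singh (2002).

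## 3 Setup

### 3.1 Decision Problem

The target population has $J$ units on a known undirected graph with no isolated units. Write $D_j$ for the degree of $j$, $\Delta$ for the maximum degree, and $V_r$ for the largest number of units in a ball of graph radius $r$. A known set $\mathcal I$ of *seeds* is infected at date 0. Euclidean covariates $\mathbf X=(X_j)$ have a known joint law $F$.

A rule $\phi$ maps $\mathbf X$ to an allocation $\mathbf T\in\{0,1\}^J$ that treats at most $B$ units. Let $\tau_j\in\{0,1,\dots,\infty\}$ be the date at which $j$ is infected, and let $Y_j=1\{\tau_j>\kappa\}$. For $\kappa=\infty$, let $Y_j=1\{\tau_j=\infty\}$. Welfare $W(\phi)$ is the expectation of $J^{-1}\sum_jY_j$ under $\phi$.

### 3.2 SIR Based Model of Disease Propagation

Fix constants $0<\eta\le\bar p\le1$. Let $f_j^t$ be the share of neighbors $k$ of $j$ with $\tau_k=t$.

**Assumption 1.** *Transmission.* Given the history through date $t$, units with $\tau_j>t$ are infected at $t+1$ independently, with probabilities $s(X_j,T_j)f_j^t$, where $s(x,b)=p(x)-bq(x)$. The unknown functions satisfy $0\le q\le p\le\bar p$, and $p(X_j)/D_j\le\eta$ almost surely for $j\notin\mathcal I$.

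The case $\bar p=\eta=1$ is the model of Ananth (2021, Assumptions 12–13). A small $\eta$ means that any one contact is unlikely to transmit.

**Assumption 2.** *Local dependence.* The covariates of two sets of units at graph distance greater than $2\kappa$ are independent.

### 3.3 Experiment

**Assumption 3.** *Pilot.* The pilot consists of $N\ge1$ disjoint copies of the target graph and its seeds, so $n=NJ$. Each copy draws its covariates independently from $F$. Treatments are independent Bernoulli($\pi$) variables, independent of covariates, with $\pi\in(0,1)$ known.

Taking $N=1$ gives a single large network. Assumptions 2 and 3 replace the stationarity, dependence and overlap conditions of Ananth (2021). With $\underline\pi=\min\{\pi,1-\pi\}$, the counterpart of his overlap constant is $\bar\gamma=\underline\pi^{V_\kappa}$.

### 3.4 Evaluating Statistical Treatment Rules

Assumptions 1–3 hold throughout. The next two are imposed only where stated.

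**Assumption 4.** *Latent lattice.* Units occupy distinct points of $\mathbb Z^d$, and are linked exactly when their sup-norm distance is at most an integer $\rho$. Hence $V_r\le(2r\rho+1)^d$.

**Assumption 5.** *Complexity.* The class $\Pi$ of admissible rules uses at most $Q$ allocations. Its decision sets $\{\phi=\mathbf T\}$ belong to a countable family of VC dimension at most $v$, where $v\ge1$.

A *problem* specifies the graph, the seeds, $F$, $B$, $\Pi$ and $\kappa$. Its minimax regret is

$$\mathcal R=\inf_{\hat\phi}\ \sup_{p,q}\ \mathbb E\Big[\sup_{\phi\in\Pi}W(\phi)-W(\hat\phi)\Big],$$

where $\hat\phi\in\Pi$ is a possibly randomized function of the pilot data. I write $\mathcal R^{\rm end}$ when the data are covariates, treatments and the outcomes $Y_i$, as in Ananth (2021). I write $\mathcal R^{\rm date}$ when infection dates up to $\kappa$ are also recorded. Clearly $\mathcal R^{\rm date}\le\mathcal R^{\rm end}$.

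## 4 Empirical Welfare Maximization

### 4.1 Arbitrary Covariates

Let $\mathcal N_i$ be the ball of radius $\kappa$ around pilot unit $i$, identified with the corresponding ball in the target. Using fresh randomness for each $i$, draw $\mathbf X^{(i)}$ from $F$ conditional on agreeing with the observed covariates on $\mathcal N_i$. The first rule maximizes

$$\widehat W(\phi)=\frac1n\sum_{i=1}^nY_i\,\mathcal K_i\big(\phi(\mathbf X^{(i)})\big),\qquad \mathcal K_i(\mathbf t)=\sum_{\substack{S\subseteq\mathcal N_i\\|S|\le2^{\kappa-1}}}\ \prod_{k\in S}\frac{(T_k-\pi)(t_k-\pi)}{\pi(1-\pi)}.\tag{1}$$

### 4.2 Finitely Many Covariate Values

Define the exposure of a unit by $E_j=\sum_{t<\kappa}f_j^t1\{\tau_j>t\}\in[0,1]$. Among pilot non-seeds with $(X_j,T_j)=(x,b)$, let $E_{x,b}$ be total exposure and $I_{x,b}$ the number infected by date $\kappa$. Put

$$\hat s(x,b)=\min\{1,\ I_{x,b}/E_{x,b}\},\qquad 0/0=0.\tag{2}$$

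The second rule maximizes the welfare of the epidemic with susceptibilities $\hat s$.

## 5 Results

Define $\theta,\theta_\eta>0$ and $\lambda$ by

$$\cosh\theta=\frac1{(1-\pi)\bar p},\qquad\lambda=(1-\pi)e^{-3\eta/\pi^2},\qquad\cosh\theta_\eta=\frac1{\lambda\bar p}.$$

Then $\theta_\eta\downarrow\theta$ as $\eta\downarrow0$, and $\sqrt\Lambda=\bar p\cosh(\theta/2)$. Positive constants $c,C$ may depend on $\pi,\bar p,\eta$, and on $a,G,d,\rho$ where these appear. They do not depend on $\kappa,n,v$ or the number of covariate values.

I begin with four lemmas. The first two condition on covariates. For $y\in(0,1]$ and $t\le\infty$, let

$$h_t(j;y)=\sum_\omega\ \prod_{i<|\omega|}\frac{y\,p(X_{\omega_i})}{D_{\omega_i}}.$$

The sum is over walks $\omega$ from $j$, with $|\omega|\le t$ steps, that first meet $\mathcal I$ at their last vertex. Thus $h_t\le1$, with equality on $\mathcal I$.

**Lemma 1.** *Infection probabilities and walks.*

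(a) Under any allocation, $\mathbf P(\tau_j\le t)\le h_t(j;1)$ and $\mathbf P(\tau_j=t)\le\bar p^{\,t}$ for finite $t$. If $q=p$, then in the pilot $\mathbf P(\tau_j\le t)\le h_t(j;1-\pi)$.

(b) In the pilot, and also when nobody is treated, $\mathbf P(\tau_j\le t)\ge e^{-2/\pi}h_t(j;\lambda)$.

The second lemma limits how much of the target's risk can be hidden from the pilot.

**Lemma 2.** *Interpolation.* Let $a\in(0,1)$, $0<y_0\le y_1\le1$ and $\cosh\vartheta=1/(y_0\bar p)$ with $\vartheta>0$. Suppose $\zeta=1-y_1\bar p\cosh(a\vartheta)>0$. Then there are $u_j\ge0$ such that, for all $j$ and $t$,

$$h_t(j;y_1)\le u_j^{1-a}\,h_t(j;y_0)^a,\qquad\sum_jD_ju_j^2\le\frac1\zeta\sum_{j\in\mathcal I}D_j.$$

**Definition 1.** *Corridor.* A corridor of width $w$ and length $L$ has layers $0,\dots,L$. Layers 0 and $L$ are single units, called its *ends*, and the others have $w$ units each. Consecutive layers are completely linked. The corridor is *plain* if there are no links within layers, and *clustered* if each layer is a clique. Its units have $p=q=\bar p$, and each end that is not a seed has one outside neighbor.

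The *crossing time* $\sigma$ is the infection date of one end when the other is the only seed and outside neighbors are never infected. Write $\mathbf P_\pi$ for probabilities in the pilot and $\mathbf P_0$ for those with nobody treated.

**Lemma 3.** *Crossing a corridor.* Let $m=\cosh$ for plain corridors and $m=(1+2\cosh)/3$ for clustered ones. Let $a\in(0,1)$ and $1<G<\bar p\,m(a\theta)$. There are $w\ge1/\eta$ and $\mu>0$ such that, for every large $t$, some corridor of width $w$ and length at most $t$ satisfies

$$\mathbf P_\pi(\sigma<\infty)\le Ce^{-\mu t},\qquad\mathbf P_0(\sigma\le t)\ge c\,G^te^{-a\mu t}.$$

**Lemma 4.** *Testing.* Let $\epsilon$ be uniform on $\{\pm1\}^v$, let $\beta>0$, and put $\delta=\frac12\min\{1,\sqrt{v/(N\beta)}\}$. Given $\epsilon$, observe $N$ independent pairs $(Z,O)$, with $Z$ uniform on $\{1,\dots,v\}$. With a fixed probability at most $\beta$, independently of $Z$, the variable $O$ is a sign with mean $\delta\epsilon_Z$. Otherwise $O=0$. Then any guess of any coordinate $\epsilon_z$ errs with probability at least $1/6$.

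The first theorem gives an upper bound for arbitrary covariates. For a fixed horizon, it is polynomial in the degree, whereas $1/\bar\gamma$ is at least exponential in it.

**Theorem 1.** *Upper bound.* Let $\kappa<\infty$. Under Assumption 5, rule (1) gives

$$\mathcal R^{\rm end}\le C\,Q\,\Gamma\sqrt{\frac{V_{4\kappa}\,v}{n}},\qquad\Gamma=\min\Big\{\underline\pi^{-V_\kappa},\ (V_\kappa/\underline\pi)^{2^{\kappa-1}}\Big\}.$$

The second theorem gives the corresponding lower bounds.

**Theorem 2.** *Lower bound.* Suppose $\bar p\,(1+2\cosh(\theta/4))>3$, which holds for every $\pi$ when $\bar p=1$. For all large $\kappa$ and all $v\ge1$, there are problems satisfying Assumption 5 with $B=1$ and $Q=2$, as follows.

(a) If $d\ge2$ and $\rho\ge\rho_0(d,\pi,\bar p,\eta)$, one satisfies Assumption 4 and has $\mathcal R^{\rm date}\ge\exp(c\kappa^d)\sqrt{v/n}$ whenever $n\ge v\exp(C\kappa^d)$.

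(b) One has $\Delta\le\kappa$ and $\mathcal R^{\rm date}\ge\exp(c2^\kappa)\sqrt{v/n}$ whenever $n\ge v\exp(C2^\kappa)$.

Let $\mathcal C(\kappa)$ be the supremum of $\mathcal R/(Q\sqrt{v/n})$ over pilot sizes and problems in a given class of networks. Substituting $V_r\le(2r\rho+1)^d$ or $V_r\le\kappa^{r+1}$ into Theorem 1 yields the following.

**Corollary 1.** Under the conditions of Theorem 2, and for either kind of data, $\log\mathcal C(\kappa)=\Theta(\kappa^d)$ on the lattices of part (a). On networks with $\Delta\le\kappa$, $\log\mathcal C(\kappa)=2^{\kappa+O(\log\kappa)}$.

The third theorem treats finitely many covariate values. It needs no restriction on the class of rules.

**Theorem 3.** *Upper bound with $K$ covariate values.* Let $\kappa<\infty$, $a\in(0,1/2]$, $G\ge1$ and $G>\bar p\cosh(a\theta_\eta)$. For any $B$ and $\Pi$, rule (2) gives

$$\mathcal R^{\rm date}\le C\,V_{4\kappa}^{3/2}\,G^\kappa\,(K/n)^a,$$

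where $C$ also depends on $\Delta$.

On a lattice, with $a=1/2$ and $\eta$ small enough, any base above $\max\{1,\sqrt\Lambda\}$ is therefore attainable. The fourth theorem shows that $\sqrt\Lambda$ cannot be lowered.

**Theorem 4.** *Lower bound with $K$ covariate values.* Let $1<G<\sqrt\Lambda$, $d\ge d_0(G,\pi,\bar p,\eta)$ and $\rho\ge1$. For all large $\kappa$ and all $K\ge3$, some problem satisfying Assumption 4 has

$$\mathcal R^{\rm date}\ge c\,G^\kappa\sqrt{K/n}\qquad\text{whenever }n\ge Ke^{C\kappa}.$$

In this problem covariates are independent, $B=1$, and $\Pi$ contains all feasible rules.

The fifth theorem covers the infinite horizon, which Ananth (2021) excludes.

**Theorem 5.** *Infinite horizon.* Let $\kappa=\infty$ and $\bar p<1$. Impose Assumption 4, and let covariates be independent across units with $K$ values. Fix $a\in(0,1/2]$.

(a) If $a<a_*\theta/\theta_\eta$, every problem has $\mathcal R^{\rm date}\le C(\log n)^{3d/2}(K/n)^a$.

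(b) Suppose $a>a_*$ or $a=1/2$, and let $d\ge d_0(a,\pi,\bar p,\eta)$. For every large $n_0$, there are a problem with $K=3$ and a pilot size $n\in[n_0,2n_0]$ such that $\mathcal R^{\rm date}\ge cn^{-a}$. Here $B=1$ and $\Pi$ contains all feasible rules.

## 6 Illustration

The conditions $a_*<1/2$ and $\Lambda>1$ are both equivalent to

$$\pi>\pi_*=1-\frac{\bar p}{2-\bar p^{\,2}}.$$

Table 1 reports this threshold, together with the limiting base and exponent for a pilot that vaccinates half of its units.

| $\bar p$ | $\pi_*$ | $\Lambda$ | $\min\{1/2,a_*\}$ |
|---|---|---|---|
| 0.70 | 0.536 | 0.945 | 0.500 |
| 0.80 | 0.412 | 1.120 | 0.442 |
| 0.90 | 0.244 | 1.305 | 0.325 |
| 0.99 | 0.029 | 1.480 | 0.107 |

Table 1: Coverage threshold, and base and exponent at $\pi=1/2$

Consider $\bar p=0.9$ in the setting of Theorem 5, with weak contacts and a high latent dimension. A balanced pilot cannot guarantee regret of order $n^{-1/3}$ across networks. A pilot that vaccinates one unit in five guarantees $n^{-1/2}$, up to logarithms.

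## 7 Conclusion

With continuous, locally dependent covariates, the SIR structure does not remove the cost of poor overlap from a root-$n$ bound. Discrete covariates and recorded dates reduce this cost greatly, and a coverage threshold governs what remains.

Three limitations should be kept in mind. Theorems 2 and 4 concern the constant in a root-$n$ bound, and apply at sample sizes where regret is already small. The lower bounds are for individual randomization and do not cover cluster designs. Finally, I have not found the exact base for a fixed $\eta$ and $d$, or shown that Theorem 3 holds without infection dates.

## Appendix

I sometimes generate the epidemic from *thresholds*. Each unit draws an independent $U_j$, uniform on $(0,1)$. A non-seed is infected at the first date $t+1$ with $1-\prod_{r\le t}(1-s(X_j,T_j)f_j^r)\ge U_j$. This reproduces Assumption 1 and makes no reference to calendar time. Write $p_j=p(X_j)$.

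### Proof of Lemma 1

(a) For a non-seed,

$$\mathbf P(\tau_j=t+1)=\mathbb E\big[s(X_j,T_j)f_j^t1\{\tau_j>t\}\big]\le p_j\,\mathbb Ef_j^t.$$

Iterating gives the first two claims.

For the third, fix the thresholds and the other treatments. If $\tau_j>t$ when $T_j=0$, then setting $T_j=1$ leaves the history through $t$ unchanged. So $\mathbb E[f_j^t1\{\tau_j>t\}\mid T_j=0]$ is at most $\mathbb E[f_j^t\mid T_j=b]$ for both values of $b$. When $q=p$, this gives $\mathbf P(\tau_j=t+1)\le(1-\pi)p_j\mathbb Ef_j^t$. Iterate again.

(b) Assume $j\notin\mathcal I$ and $h_t(j;\lambda)>0$, since otherwise there is nothing to prove.

*Step 1: percolation.* In the pilot, call untreated units *active*. When nobody is treated, label units active independently with probability $1-\pi$. Open each arc $i\to k$ out of a non-seed independently with probability $p_i/D_i$.

An active susceptible unit with $r$ currently infected neighbors is infected with probability $rp_i/D_i\ge1-(1-p_i/D_i)^r$. Each neighbor is infectious only once. The epidemic can therefore be coupled so that the unit is infected whenever one of its arcs to those $r$ neighbors is open.

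Let $\Omega$ be the set of self-avoiding walks in the definition of $h_t(j;\cdot)$. Call a path open if its arcs are open and all its vertices but the last are active. An open path in $\Omega$ forces $\tau_j\le t$. For any walk, put

$$\operatorname{wt}(\omega)=\prod_{i<|\omega|}(1-\pi)p_{\omega_i}/D_{\omega_i}.$$

For a path, this is the probability of being open. Among walks that do not continue past a seed, those of length $r\ge1$ between two given vertices have total weight at most $\eta(1-\pi)^r$.

*Step 2: detours.* Let $\omega\in\Omega$ have length $\ell$. A *detour* is a path $\gamma$, other than an arc of $\omega$, that starts at some $\omega_i$ with $i<\ell$ and has no interior vertex in $\omega\cup\mathcal I$. It ends either at $\omega_k$ with $i<k<\ell$, or at a seed, in which case set $k=\ell$. It is *short* if $|\gamma|\le k-i$ and *long* if $|\gamma|\ge k-i$. Let $S^-(\omega)$ and $S^+(\omega)$ be the sums of $\operatorname{wt}(\gamma)/(1-\pi)$ over short and long detours.

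Suppose $\omega$ is open and no short detour is. Cut any other open path in $\Omega$ at its visits to $\omega$. Each piece that is not an arc of $\omega$ is strictly longer than its advance along $\omega$. So $\omega$ is the unique shortest open path, and these events are disjoint across $\omega$.

Given that $\omega$ is open, a detour is open with probability $\operatorname{wt}(\gamma)/(1-\pi)$. This is at most $1/2$, because its first vertex has at least two neighbors. Harris's inequality states that decreasing events of independent variables are positively correlated. Together with $1-x\ge e^{-2x}$ on $[0,1/2]$, it gives

$$\mathbf P(\tau_j\le t)\ge\sum_{\omega\in\Omega}\operatorname{wt}(\omega)\,e^{-2S^-(\omega)}.\tag{3}$$

*Step 3: exchanging short and long detours.* A long detour of length $r$ from $\omega_i$ has at most $r$ possible non-seed endpoints. Long detours from $\omega_i$ to seeds have total weight at most $(1-\pi)^{\ell-i}$. Summing over $r$ and $i$,

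$$S^+(\omega)\le\eta|\omega|/\pi^2+1/\pi.$$

Let $\mathbb E_*$ denote the average over $\Omega$ with weights $\operatorname{wt}(\omega)e^{-2\eta|\omega|/\pi^2}$, and let $Z_*$ be the sum of these weights.

Substituting a short detour for the segment it bypasses produces a path $\omega'\in\Omega$ with $|\omega'|\le|\omega|$. The old segment is a long detour of $\omega'$. This map between pairs is injective and preserves the product of the two values of $\operatorname{wt}$. Hence $\mathbb E_*S^-\le\mathbb E_*S^+$. By Jensen's inequality, the right side of (3) equals

$$Z_*\,\mathbb E_*\exp\big(2\eta|\omega|/\pi^2-2S^-(\omega)\big)\ge Z_*e^{-2/\pi}.$$

*Step 4: loops.* Loop erasure decomposes each walk counted in $h_t$ into a path in $\Omega$ and one closed walk at each non-seed vertex of that path. Closed walks at a vertex have total weight at most $1+\eta/\pi\le e^{\eta/\pi^2}$. Therefore

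$$h_t(j;\lambda)\le\sum_{\omega\in\Omega}\operatorname{wt}(\omega)\,e^{-3\eta|\omega|/\pi^2}e^{\eta|\omega|/\pi^2}=Z_*.\qquad\blacksquare$$

### Proof of Lemma 2

Write $g_i=h_\infty(\cdot\,;y_i)$. The functions $g_0$ and $g_1$ have the same support. Define $u$ by $g_1=u^{1-a}g_0^a$ on this support, and $u=0$ elsewhere. Then $u=1$ on $\mathcal I$.

Since $y_1\ge y_0$ puts relatively more weight on long walks,

$$\frac{h_t(j;y_1)}{g_1(j)}\le\frac{h_t(j;y_0)}{g_0(j)}\le\Big(\frac{h_t(j;y_0)}{g_0(j)}\Big)^a.$$

This proves the first inequality.

The function $\cosh(a\psi)$ is concave in $\cosh\psi$, because its derivative $a\sinh(a\psi)/\sinh\psi$ decreases in $\psi>0$. Its tangent at $\psi=\vartheta$ gives constants $A_1,A_0$ with

$$\cosh(a\psi)\le A_1\cosh\psi+A_0\quad\text{for all }\psi,\tag{4}$$

and equality at $\vartheta$. Here $0<A_1<1$, and taking $\psi=0$ shows $A_0>0$.

For $j$ in the support and a neighbor $k$, put

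$$H(j,k)=u_j^2\Big[\frac{g_1(k)}{g_1(j)}-A_1\frac{g_0(k)}{g_0(j)}-A_0\Big].$$

If $j$ is not a seed, the mean of $g_i$ over its neighbors is $g_i(j)/(y_ip_j)$. Let $\zeta'=1/(y_1\bar p)-\cosh(a\vartheta)>0$. Since $(1/y_1-A_1/y_0)/\bar p=\zeta'+A_0>0$ and $p_j\le\bar p$,

$$\sum_{k\sim j}H(j,k)=D_ju_j^2\Big[\frac1{p_j}\Big(\frac1{y_1}-\frac{A_1}{y_0}\Big)-A_0\Big]\ge\zeta'D_ju_j^2.\tag{5}$$

For an edge with both ends in the support, set $x=\log(u_k/u_j)$ and $\psi=\log(g_0(k)/g_0(j))-x$. Then $H(j,k)=u_ju_k[e^{a\psi}-A_1e^\psi-A_0e^{-x}]$. By (4),

$$H(j,k)+H(k,j)=2u_ju_k\big[\cosh(a\psi)-A_1\cosh\psi-A_0\cosh x\big]\le0.$$

If $k$ is a seed, it follows that $H(j,k)\le-H(k,j)\le A_1+A_0\le\cosh(a\vartheta)$. If $k$ is outside the support, $H(j,k)\le0$. Summing (5) over non-seeds in the support thus gives

$$\zeta'\sum_{j\notin\mathcal I}D_ju_j^2\le\cosh(a\vartheta)\sum_{k\in\mathcal I}D_k.$$

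Add the seeds' own terms and use $1+\cosh(a\vartheta)/\zeta'=1/\zeta$. ∎

### Proof of Lemma 3

*Pilot.* Let layer 0 be the seed and let $L\ge6$. Assign the value

$$g(\ell)=\frac{\cosh(\theta(L-1-\ell))}{\cosh(\theta(L-1))}$$

to layer $\ell$, and zero to outside neighbors.

For each $\ell\ge1$, the mean of $g$ over a unit's neighbors outside its own layer is at most $g(\ell)\cosh\theta$. Equality holds for $2\le\ell\le L-1$. At $\ell=1$, the larger value $g(0)$ has weight at most one half. At $\ell=L$, every neighbor has a smaller value. Links within a layer preserve the bound.

By induction, $h_t(\cdot\,;1-\pi)\le g$. Lemma 1(a) gives $\mathbf P_\pi(\sigma<\infty)\le g(L)\le Ce^{-\theta L}$.

*No treatment.* Choose an integer $k$, then a small $\pi'>0$, then a large $w\ge1/\eta$, so that

$$z\,m(a\theta)(2k+1)^{-1/k}\ge G,\qquad z=\bar p(1-\pi')e^{-3/(w\pi'^2)}.$$

Give outside neighbors $p=0$, and apply Lemma 1(b) with $(\pi',1/w)$ in place of $(\pi,\eta)$. It shows that $\mathbf P_0(\sigma\le t)$ is at least $cz^t$ times the probability that simple random walk goes from layer $L$ to layer 0 within $t$ steps, inside the corridor.

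In layers $2,\dots,L-2$, the layer index has independent symmetric increments in $\{-1,0,1\}$, with moment generating function at least $m$. Let $S_k$ be a sum of $k$ increments. Some integer $b$ satisfies

$$\mathbf P(S_k=b)\,e^{a\theta b}\ge\frac{m(a\theta)^k}{2k+1}\ge(G/z)^k>1,$$

and necessarily $1\le b\le k$.

Put $r=\lfloor(t-2k-4)/k\rfloor$, $L=rb+2k+4$ and $\mu=\theta b/k$. Then $L\le t$ and $|\theta L-\mu t|\le C$. Require the walk to take $k+2$ steps down, then $r$ blocks of $k$ steps with net descent $b$ each, then $k+2$ steps down. The blocks stay in layers $2,\dots,L-2$. Hence

$$\mathbf P_0(\sigma\le t)\ge cz^t(3w)^{-(2k+4)}(G/z)^{kr}e^{-a\theta br}\ge c'G^te^{-a\mu t}.\qquad\blacksquare$$

### Proof of Lemma 4

Fix the other coordinates of $\epsilon$. The Kullback–Leibler divergence between the two remaining laws of the sample is at most

$$\frac{N\beta}{v}\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3N\beta\delta^2}{v}\le\frac34.$$

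By Pinsker's inequality, the average error is at least $(1-\sqrt{3/8})/2>1/6$. ∎

### Proof of Theorem 1

*Step 1: low degree.* Let every unit draw, at each date $t$, a uniform neighbor and a uniform number in $(0,1)$. Infect a susceptible unit $j$ at $t+1$ if that neighbor has infection date $t$ and the number is at most $s(X_j,T_j)$. This reproduces Assumption 1.

Fix the draws. The history of $j$ through date $t$ is determined by $T_j$ and by the histories of its $t$ drawn neighbors through dates $0,\dots,t-1$ respectively. It therefore depends on at most $b_t$ treatments, where $b_0=0$ and $b_t=1+\sum_{r<t}b_r=2^{t-1}$.

Averaging over the draws, $\mathbb E[Y_j\mid\mathbf X,\mathbf T]$ is a multilinear polynomial of degree at most $2^{\kappa-1}$ in the treatments on $\mathcal N_j$. Its coefficients depend only on the covariates there.

*Step 2: unbiasedness.* The products $\prod_{k\in S}(T_k-\pi)$ are orthogonal, with second moments $(\pi(1-\pi))^{|S|}$. So $\mathbb E[P(\mathbf T)\mathcal K_i(\mathbf t)]=P(\mathbf t)$ for every such polynomial $P$. Since $\mathbf X^{(i)}\sim F$ agrees with the pilot on $\mathcal N_i$, we have $\mathbb E\widehat W(\phi)=W(\phi)$. Also,

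$$|\mathcal K_i|\le\sum_{k\le2^{\kappa-1}}\binom{V_\kappa}{k}(1/\underline\pi-1)^k\le\Gamma.$$

*Step 3: concentration.* Greedily color the pilot with at most $V_{4\kappa}$ colors, so that units of the same color are more than $4\kappa$ apart. Within a color, the summands of (1) are mutually independent by Assumption 2.

For a color with $n'$ units and a fixed allocation, the sum has the form $\sum_ic_i1\{\mathbf X^{(i)}\in A\}$. Here $|c_i|\le\Gamma$, and $A$ ranges over a family of VC dimension at most $v$. The expected supremum of such a centered sum of independent terms is at most $C\Gamma\sqrt{vn'}$, by symmetrization and the VC entropy bound (van der Vaart, Wellner (1996), sections 2.2, 2.3 and 2.6).

Summing over colors and allocations gives $\mathbb E\sup_\phi|\widehat W-W|\le CQ\Gamma\sqrt{V_{4\kappa}v/n}$. Regret is at most twice this. ∎

### Proof of Theorem 2

The best rule will depend on the parity of $M$ hidden bits. A pilot copy is informative only if the epidemic reaches every bit.

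#### Step 1: the network

Apply Lemma 3 to clustered corridors, with $a=1/4$ and an admissible $G>1$. The parameter $t$ will be a large constant, independent of $\kappa$.

An *arm* consists of two such corridors joined in series through one unit of degree two, its *switch*. One free end of the arm is a seed. The other is its *exit*.

Take a rooted tree with $M$ leaves, and identify the leaves with the exits of $M$ arms. Let $r_x$ be the number of children of a vertex $x$. I require that:

1. the root $o$ has one child, and the height of the tree is at most $\kappa-2t-2$;
2. sibling subtrees have distinct heights;
3. $\sum_xr_x(1+\log D_x)\le C_0M$ for an absolute constant $C_0$.

Step 5 supplies such trees. Their non-leaf vertices have $p=q=\eta$.

Draw $Z$ uniformly from $\{1,\dots,v\}$ and, independently, $U$ uniformly from $[0,1]$. Switch $i$ has covariate $(Z,U,i)$ and $p=q=\eta\,\xi_i(Z,U)$, where $\xi_i$ takes values in $\{0,1\}$. All other covariates are nonrandom labels of a unit's role. The switches lie within distance $2\kappa$ of one another, so Assumption 2 holds.

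For $\xi\in\{0,1\}^M$, let $\Psi(\xi)=\mathbf P_0(\tau_o\le\kappa)$. Let $\bar\Psi\le\eta$ be its uniform average. Add a separate linked pair, consisting of a seed and a unit $o'$ with $p=q=\bar\Psi$.

The class $\Pi$ consists of the $2^v$ rules that vaccinate either $o$ or $o'$ as a function of $Z$. Both units have degree one and infect nobody. Vaccinating $o$ in place of $o'$ thus changes welfare by $(\Psi(\xi)-\bar\Psi)/J$.

#### Step 2: welfare depends on the parity

Let $\chi(\xi)=\prod_i(2\xi_i-1)$. Write $\partial\Psi=\sum_\xi\chi(\xi)\Psi(\xi)$ for the mixed difference in all the bits.

For a tree vertex $x$, let $\mathcal L_x$ be the law of its infection date when nobody is treated and its parent is never infected. Until $x$ is infected, its children's subtrees evolve independently. So for a non-leaf,

$$\mathcal L_x\big((k,\infty]\big)=\mathbb E\prod_{l<k}\Big(1-\frac\eta{D_x}\,\#\{\text{children with date }l\}\Big),\tag{6}$$

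where the children's dates are independent with laws $\mathcal L_y$.

Exit $i$ has date $\infty$ if $\xi_i=0$, and otherwise has a date $t_i$ with a fixed law. Condition on the independent dates $t_1,\dots,t_M$. If one is infinite, the mixed difference vanishes. Otherwise put $H_x=t_i$ at exit $i$, and $H_x=1+\max_yH_y$ over children elsewhere. Let $M_x$ be the number of leaves in the subtree of $x$, and let $[k]$ denote the point mass at $k$. I claim that the mixed difference in that subtree's bits is

$$\partial\mathcal L_x=(-1)^{M_x-1}c_x\big([H_x]-[\infty]\big).$$

Here $c_x=1$ at leaves. Elsewhere $c_x=(\eta/D_x)^{r_x}\prod_yc_y$ if the children's $H_y$ are distinct, and $c_x=0$ if not.

The claim is immediate at leaves. Expression (6) is linear in each child's law. By induction, it suffices to take the mixed difference of the product in (6) as each child's date moves between $\infty$ and $H_y$. This vanishes if some $H_y\ge k$. It also vanishes if two children share a date, since each factor is affine in the count. Otherwise it equals $(-\eta/D_x)^{r_x}$. This proves the claim.

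All values of $(t_i)$ therefore contribute to $\partial\Psi$ with the same sign, and one value suffices for a lower bound. Choose $t_*\le t$ with $\mathbf P_0(\sigma=t_*)\ge\mathbf P_0(\sigma\le t)/t$. Each $t_i$ equals $2t_*+2$ with probability at least

$$\nu=\frac{\eta\bar p}{2(w+1)}\,\mathbf P_0(\sigma=t_*)^2\ge\frac c{t^2}\,G^{2t}e^{-\mu t/2}.$$

When all of them do, conditions 1 and 2 give $H_o\le\kappa$ and no ties. Condition 3 then yields

$$\alpha:=2^{-M}|\partial\Psi|\ge\big((\eta/e)^{C_0}\,\nu/2\big)^M.$$

#### Step 3: the pilot rarely reveals the parity

Generate a pilot copy from thresholds. Let $\mathcal E_i$ be the event that at least one corridor of arm $i$, run in isolation from its free end with these thresholds and treatments, is crossed. These events are independent and do not depend on $\xi$. All occur with probability at most

$$\beta=(2Ce^{-\mu t})^M.$$

Until a neighbor of switch $i$ is infected, each corridor of the arm evolves as in isolation, starting from the date its free end is infected. So if $\mathcal E_i$ fails, the switch is never exposed, whatever $\xi$ is. The infection dates are thus a function of the treatments, the thresholds, and the bits $\xi_i$ for which $\mathcal E_i$ occurs.

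By Step 2, $\alpha/\sqrt\beta\ge(cG^{2t}/t^2)^M$, with $c$ independent of $t$. Fix $t$ so that $\alpha/\sqrt\beta\ge4^M$. Then $J\le CM$.

#### Step 4: Bayes risk

Take $\epsilon$ and $\delta$ as in Lemma 4. Divide $[0,1]$ into $K'$ equal intervals. Given $\epsilon$, let $\xi(z,\cdot)$ be constant on each interval, with values drawn independently across intervals and $z$ from the law

$$2^{-M}\big(1+\delta\epsilon_z\chi(\xi)\big).$$

Every realization satisfies Assumption 1. Except with probability at most $(N+1)^2/K'$, the values of $U$ in the target and the $N$ copies fall in distinct intervals. On this event, their vectors $\xi$ are independent given $\epsilon$ and the labels $Z$.

Every proper subvector of $\xi$ is uniform, and $\xi$ is uniform given $\chi(\xi)$. By Step 3, a copy is therefore no more informative about $\epsilon$ than $(Z,O)$, where $O=\chi(\xi)$ if all $\mathcal E_i$ occur and $O=0$ otherwise.

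In the target, the conditional mean of $\Psi(\xi)-\bar\Psi$ is $\delta\epsilon_Z2^{-M}\partial\Psi$. Compare $\hat\phi$ with the member of $\Pi$ that vaccinates $o$ exactly when this is positive. A disagreement costs $\alpha\delta/J$ on average, and by Lemma 4 has probability at least $1/6$. Letting $K'\to\infty$, for $N\ge v/\beta$ and large $M$,

$$\mathcal R^{\rm date}\ge\frac{\alpha\delta}{6J}=\frac{\alpha}{12\sqrt{J\beta}}\sqrt{\frac vn}\ge2^M\sqrt{\frac vn}.$$

The condition on $N$ holds when $n\ge ve^{CM}$.

#### Step 5: the trees

*Part (b).* Let $\mathsf B_0$ be a single vertex, and let $\mathsf B_k$ be a root with subtrees $\mathsf B_0,\dots,\mathsf B_{k-1}$. It has height $k$ and $2^{k-1}$ leaves. For $j<k$ it has $2^{k-j-1}$ vertices with $j$ children, which gives condition 3. Take $k=\kappa-2t-3$ and attach $o$ above the root. Conditions 1 and 2 hold, $M\asymp2^\kappa$, and $\Delta\le\max\{k+1,3w\}\le\kappa$ for large $\kappa$.

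*Part (a).* Let $L$ be the corridor length and $S=2L+5$. For $\mathbf a\in\mathbb Z^d$, put $P(\mathbf a)=(Sa_1,2a_2,\dots,2a_d)$. Let $b=\lfloor\kappa/(2S+4d)\rfloor$.

For each $k\le d$ and $a_1,\dots,a_{k-1}\in\{1,\dots,b\}$, include the grid segment from $P(a_1,\dots,a_{k-1},0,\dots,0)$ to $P(a_1,\dots,a_{k-1},b,0,\dots,0)$. These segments form a tree rooted at the origin. For each $\mathbf a\in\{1,\dots,b\}^d$, place the $2L+3$ layers of an arm at the sites $P(\mathbf a)+i\mathbf e_1$, $1\le i\le2L+3$, beginning with the exit.

There are $M=b^d\asymp\kappa^d$ exits. The tree has degree at most 3 and height at most $\kappa/2$. Once $b\ge S$, it has at most $6M$ edges. At a branch point, the subtree that continues along the segment contains a deeper copy of the side subtree, so their heights differ. Conditions 1–3 follow.

No unintended pair of sites is adjacent in the nearest-neighbor grid. Indeed, every site used has at most one coordinate that is not a multiple of its spacing. Two adjacent such sites lie on a common edge of the coarse grid $P(\mathbb Z^d)$, and one is interior to it. That edge belongs to the tree or carries an arm, and an arm stops two steps short of the next coarse point.

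#### Step 6: the latent positions

Each site holds a clique of at most $w$ units, and adjacent sites are completely linked. Let $\mathsf A$ be the skew-symmetric $d\times d$ matrix with $\mathsf A_{kl}=2^l$ for $k<l$. Place unit $i\in\{0,\dots,w-1\}$ of site $\mathbf z$ at

$$(\rho-w)\mathbf z+3w\mathsf A\mathbf z+i\mathbf e_1.$$

Consider two units whose sites differ by $\mathbf z$, and let $\rho$ be large in terms of $d$ and $w$.

- If $\mathbf z=0$ or $\mathbf z=\pm\mathbf e_k$, their distance is at most $\rho$.
- If $\|\mathbf z\|_\infty\ge2$, it is at least $2(\rho-w-3wd2^d)-w>\rho$.
- Otherwise $\mathbf z\in\{-1,0,1\}^d$ has at least two nonzero entries. The integers $z_k(\mathsf A\mathbf z)_k$ sum to zero, and the one at the first nonzero entry is nonzero. So one of them is at least 1. In that coordinate the distance is at least $\rho-w+3w-(w-1)>\rho$.

Placing the pair containing $o'$ far away completes the verification of Assumption 4. ∎

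### Proof of Theorem 3

*Step 1: exposure in the target and the pilot.* We may assume $G\le1/\lambda$, since $1/\lambda=\bar p\cosh\theta_\eta$ is itself admissible. For a random function $g$ on the target's units, define

$$\langle g\rangle_x=\mathbb E\Big[\frac1J\sum_{j\notin\mathcal I:\,X_j=x}\frac1{D_j}\sum_{k\sim j}g_k\Big],\qquad e_x(y)=\langle h_{\kappa-1}(\cdot\,;y)\rangle_x.$$

Apply Lemma 2 with $y_0=\lambda$ and $y_1=1/G$. The Hölder and Cauchy–Schwarz inequalities give

$$e_x(1)\le G^\kappa e_x(1/G)\le G^\kappa\langle u\rangle_x^{1-a}e_x(\lambda)^a,\qquad\sum_x\langle u\rangle_x\le\frac1J\,\mathbb E\sum_kD_ku_k\le\frac\Delta{\sqrt\zeta}.$$

Consider a pilot non-seed $j$. Given covariates, the event that some neighbor is infected by date $\kappa-1$ is independent of $T_j$, because $j$ cannot be infected before its first neighbor is. On this event $E_j\ge1/\Delta$. By Lemma 1(b),

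$$m_{x,b}:=\mathbb EE_{x,b}\ge\frac{\underline\pi\,e^{-2/\pi}}{\Delta}\,n\,e_x(\lambda).$$

*Step 2: estimation.* The difference $I_{x,b}-s(x,b)E_{x,b}$ is a sum, over the cell's units and over dates, of the orthogonal terms $1\{\tau_j>t\}(1\{\tau_j=t+1\}-s(x,b)f_j^t)$. Its second moment is at most $m_{x,b}$.

Each unit's contribution to $E_{x,b}$ lies in $[0,1]$ and is independent of those of units more than $4\kappa$ away. Hence $\operatorname{Var}E_{x,b}\le V_{4\kappa}m_{x,b}$. Splitting on whether $E_{x,b}\ge m_{x,b}/2$,

$$\mathbb E|\hat s(x,b)-s(x,b)|\le\min\Big\{1,\ 4\sqrt{V_{4\kappa}/m_{x,b}}\Big\}\le4\,(V_{4\kappa}/m_{x,b})^a.$$

*Step 3: sensitivity of welfare.* Fix $\hat s$, the target's covariates and an allocation. Write $s_j$ and $\hat s_j$ for the two susceptibilities of unit $j$. Run both epidemics with common uniforms $U_{j,t}$, infecting a susceptible unit when $U_{j,t}$ is at most its infection probability.

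Say that $j$ has a *fault* at $t<\kappa$ if, in the true epidemic, it is susceptible and $U_{j,t}$ lies between $s_jf_j^t$ and $\hat s_jf_j^t$. Its expected number of faults is $|s_j-\hat s_j|\,\mathbb EE_j$. By induction on dates, a unit's outcomes in the two epidemics differ only if there is a fault within distance $\kappa$. Bounding $\mathbb EE_j$ by Lemma 1(a) and averaging over covariates,

$$\sup_\phi|W_{\hat s}(\phi)-W(\phi)|\le V_\kappa\sum_xe_x(1)\sum_b|\hat s(x,b)-s(x,b)|.\tag{7}$$

Regret is at most twice the expectation of (7). Values with $e_x(\lambda)=0$ contribute nothing. Steps 1 and 2 bound the rest by

$$C\,V_\kappa V_{4\kappa}^a\,G^\kappa n^{-a}\sum_x\langle u\rangle_x^{1-a}\le C'\,V_{4\kappa}^{3/2}G^\kappa(K/n)^a.\qquad\blacksquare$$

### Proof of Theorem 4

Take $a\le1/2$ and $1<G'<\bar p\cosh(a\theta)$. Use the plain corridor of Lemma 3 for $(a,G')$, with $t\le\kappa-2$.

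The target has two components. In each, a seed is linked to one end of a corridor, called the *gate*, and a *terminal* of degree one is linked to the other end. The second terminal has $p=q=\eta/2$. The first has a covariate $Z$ uniform on $v=K-2$ values, and $p=q=\eta(1+\delta\epsilon_Z)/2$. All other units share one covariate value. Thus $J\le Ct$.

To satisfy Assumption 4, regard the seed and the terminal as layers $-1$ and $L+1$, and give layer $\ell$ first coordinate $\ell\rho$. Add two blocks of $\lceil\log_2w\rceil$ coordinates. Units of an odd layer receive distinct vectors with entries $\pm\rho$ in the first block, and zeros in the second. For even layers, reverse the blocks. Consecutive layers are then at distance $\rho$, and all other pairs at distance at least $2\rho$. Place the two components far apart.

A terminal is exposed at most once and infects nobody. Without vaccination, the components' expected numbers of new infections therefore differ by $\alpha\delta\epsilon_Z$, where

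$$\alpha\ge\frac{\eta\bar p}{2(w+1)}\,\mathbf P_0(\sigma\le t).$$

Vaccinating a gate prevents every new infection in its component. So any allocation that leaves the worse component untreated loses at least $\alpha\delta/J$ against the best feasible one.

In each pilot copy, we may generate the first terminal's $p$ as $\eta$ times a fresh Bernoulli$((1+\delta\epsilon_Z)/2)$ variable. This variable affects the data only if the corridor is crossed, which has probability at most $\beta=Ce^{-\mu t}$. With $\epsilon$ and $\delta$ as in Lemma 4,

$$\mathcal R^{\rm date}\ge\frac{\alpha\delta}{6J}\ge\frac ct\,G'^{\,t}e^{-a\mu t}\min\Big\{1,\ e^{\mu t/2}\sqrt{v/n}\Big\}.\tag{8}$$

Now take $a=1/2$, $G<G'<\sqrt\Lambda$ and $t=\kappa-2$, and use $v\ge K/3$. ∎

### Proof of Theorem 5

(a) Let $\kappa_n=\lceil\log n/\log(1/\bar p)\rceil$. By Lemma 1(a), welfare at horizons $\kappa_n$ and $\infty$ differs by at most $1/((1-\bar p)n)$ for every rule. The condition on $a$ says that $\bar p\cosh(a\theta_\eta)<1$. Apply Theorem 3 at horizon $\kappa_n$ with $G=1$, and use $V_{4\kappa_n}\le C(\log n)^d$.

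(b) If $a>a_*$, then $\bar p\cosh(a\theta)>1$, and the derivation of (8) applies with $\kappa=\infty$ and $v=1$. Take $t=\lceil\mu^{-1}\log(2n_0)\rceil$ and $N=\lceil n_0/J\rceil$. For large $n_0$, we have $n\in[n_0,2n_0]$ and the minimum in (8) equals one. The bound is then at least $cn^{-a}$.

For $a=1/2$, link each terminal directly to its seed and let it serve as the gate. The same argument, with $J=4$, $\alpha=\eta/2$ and $\beta=1$, gives $cn^{-1/2}$. ∎
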